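# Lossless Admissibility-Preserving Control Under Moving Box Constraints: A Classification of Single-Input Strict-Feedback Systems of Order at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained tracking controllers are usually certified on only part of the recoverable set, which consists of the states from which some open-loop input achieves tracking without violating a constraint. This paper determines the plants for which no recoverable state has to be given up. We consider smooth single-input strict-feedback plants of order $n\ge3$. A task consists of smooth moving bounds on every state and on the input, with zero input allowed, and a reference that meets them with a margin. We prove that every task admits a smooth admissibility-preserving control (APC) law with exponential tracking from the entire recoverable set if and only if the plant is a *Riccati chain*. This is an explicit normal form with projectively linear drift and concave input gain. Every other plant in the class has a task for which no controller whose trajectories depend continuously on the initial state keeps all recoverable states admissible, even over a finite horizon. Riccati chains are also exactly the plants in the class whose recoverable sets are always connected. That characterization fails at order two.

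## I. Introduction

Actuator authority and operating envelopes often change while a system runs, and several design methods account for such limits. Barrier Lyapunov functions enforce output and state constraints in backstepping [3], [4], and a state transformation was proposed in [5] to avoid their feasibility conditions. Prescribed performance control [6] and control barrier functions [7] are other common tools. The APC framework [1], [2] generates the plant input through an admissibility-preserving input realization (APIR). Kumar, Gopikannan, Kumar, and Sinha [1] used it to obtain exponential tracking under moving asymmetric bounds on all states and inputs.

The problem posed in [1] concerns every initial condition that is compatible with the available authority. Its solution covers a Lyapunov sublevel set that passes a test depending on the chosen gains and virtual controls. A state outside this set may still be recoverable. Exact feasibility conditions have recently been obtained for a particular governor acting on linear plants [8], but they too describe a chosen architecture. One would like to know whether a better design could cover every recoverable state.

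Two bodies of work bear on this question. For linear plants with convex constraints, the relevant sets are convex and well understood [9], and barrier-based optimization is an established synthesis method [10], [11]. Convexity of nonlinear reachable sets from balls is characterized in [12]. On the negative side, obstacles can force discontinuous decisions [13], which motivates discontinuous constrained feedback [14]. Brockett-type conditions can also exclude continuous safe feedback on a prescribed set [15], [16].

These results leave the setting of [1] open. A box contains no obstacle, and a strict-feedback plant is globally feedback linearizable, but linearization distorts the box. To our knowledge, the strict-feedback plants for which continuous control always covers the recoverable set have not been identified. We identify them for single-input plants of order at least three. The contributions are as follows.

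- For Riccati chains of any order and references with a margin, we construct a smooth APC law on the entire recoverable set, with any prescribed asymptotic decay rate. It needs no separation, compatibility, or boundary-rate condition. It uses the future bounds and reference, and is defined by a convex optimal control problem.
- For every other single-input plant of order $n\ge3$, we construct moving bounds and a path of recoverable states along which admissible trajectories cannot be selected continuously.
- For $n\ge3$, we prove that if the recoverable sets of all tasks are connected, then one change of coordinates makes all of them convex. The restriction $n\ge3$ in the characterization by connectedness is sharp.
- We give a differential test for the normal form, and we transfer the obstruction to a class of block plants.

The Riccati hierarchy and its projective linearization are classical; see [17], [18]. The main new result is the converse, which derives this structure from the existence of continuous constrained controllers.

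## II. Problem Formulation

Throughout, smooth means $C^\infty$. A *box* is a product of compact intervals, any of which may be a point. We write $\bar x_k=\pi_kx=(x_1,\dots,x_k)$. State trajectories are compared in the uniform norm, and the empty set counts as connected.

Consider the plant

$$\dot x_i=f_i(\bar x_i)+g_i(\bar x_i)x_{i+1},\quad i=1,\dots,n,\qquad x_{n+1}=u,\quad y=x_1, \tag{1}$$

where $x_i,u\in\mathbb R$.

**Assumption 1 (Plant).** The functions $f_i,g_i$ are smooth on $\mathbb R^i$, and $g_i>0$.

Nonvanishing gains of other signs reduce to this case by sign changes of the variables. The map $(x,u)\mapsto(y,\dot y,\dots,y^{(n)})$ is a triangular diffeomorphism. Hence every output with Lipschitz $(n-1)$th derivative determines a trajectory. In particular, adding a small polynomial to $y$ moves the endpoints of a trajectory in any prescribed small way, while changing $x$ and $u$ uniformly little. We call this a *polynomial correction*.

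The constraint sets are

$$\mathbb X(t)=\prod_{i=1}^n\big(\underline x_i(t),\overline x_i(t)\big),\qquad \mathbb U(t)=\big(u_{\min}(t),u_{\max}(t)\big).$$

We also write $\underline x_{n+1}=u_{\min}$ and $\overline x_{n+1}=u_{\max}$. A reference $y_d$ determines a trajectory $(x_d,u_d)$, with $x_{d,n+1}=u_d$. A *task* is a choice of bounds and reference satisfying the next assumption.

**Assumption 2 (Task).** The bounds and $y_d$ are smooth and bounded on $[0,\infty)$, and each of their derivatives is bounded. For some $\varepsilon>0$ and all $t\ge0$,

$$\underline x_i+\varepsilon\le x_{d,i}\le\overline x_i-\varepsilon\quad(1\le i\le n+1),\qquad u_{\min}\le-\varepsilon,\quad u_{\max}\ge\varepsilon .$$

A trajectory with measurable input is *admissible* if $x(t)\in\mathbb X(t)$ everywhere and $u(t)\in\mathbb U(t)$ almost everywhere. The *recoverable set* $\mathbb D(t_0)$ consists of the initial states of admissible trajectories on $[t_0,\infty)$ with $y-y_d\to0$. No controller achieves constrained tracking from outside this set.

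The APIR of [1] has the form $\dot u=\mathcal G(u,t)u_c-\mathcal F(u)$, where $\mathcal F$ is linear and $\mathcal G>0$ inside $\mathbb U(t)$. It implements any rate law $\dot u=\mathcal K(t,x,u)$ through the command $u_c=(\mathcal K+\mathcal F)/\mathcal G$. This command is bounded if $\dot u$ is bounded and $u$ keeps a positive distance from its limits. We therefore work with rate laws and consider three properties of the plant.

**(P1) Lossless APC.** For every task and every $\vartheta>0$, the set

$$\mathcal D=\{(t,x,u):t\ge0,\ x\in\mathbb D(t),\ u\in\mathbb U(t)\}$$

is open in $[0,\infty)\times\mathbb R^{n+1}$ and carries a smooth rate law with the following property. Every closed-loop solution starting in $\mathcal D$ remains there for all later times, keeps a positive distance from all bounds, has bounded $\dot u$, and satisfies $\|(x,u)-(x_d,u_d)\|=O(e^{-\vartheta t})$. The constants may depend on the initial condition.

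**(P2) Continuous safety.** For every task and every $T>0$, there is a continuous map assigning to each $x^0\in\mathbb D(0)$ an admissible state trajectory on $[0,T]$ that starts at $x^0$.

**(P3) Connectedness.** For every task, $\mathbb D(0)$ is connected.

Property (P2) does not ask for tracking. It allows dynamic controllers, preview, and initialization depending on $x^0$, provided the resulting trajectory depends continuously on $x^0$.

**Problem 1.** Determine which plants (1) have each of these properties.

## III. The Classification of Lossless Plants

We first define the normal form and construct its controller. We then describe sets that moving bounds can realize and show that a disconnected one obstructs continuous control. Finally, we derive the normal form from the absence of such sets.

### A. Riccati Chains and APC Synthesis

Let $\phi:\mathbb R\to I$ be an increasing diffeomorphism onto an open interval, and let $\kappa\in\mathbb R$. Differentiating along (1), define

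$$\xi_1=\phi(x_1),\qquad \xi_{i+1}=\dot\xi_i+\kappa\xi_1\xi_i. \tag{2}$$

By induction, $\bar x_i\mapsto\bar\xi_i$ is a diffeomorphism onto $I\times\mathbb R^{i-1}$, and

$$\xi_{i+1}=a_i(\bar\xi_i)+b_i(\bar\xi_i)x_{i+1},\qquad b_i=\phi'g_1\cdots g_i>0. \tag{3}$$

**Definition 1.** The plant is a *Riccati chain* if, for some $\phi$ and $\kappa$, the functions $a_1,\dots,a_n,b_1,\dots,b_{n-1}$ are affine and $b_n$ is concave.

A positive concave function on a full line is constant, so in a Riccati chain each $b_i$ depends on $\xi_1$ only.

Every trajectory has a *lift* $Z$, defined by $\dot Z_0=\kappa\xi_1Z_0$, $Z_0>0$, and $Z_i=Z_0\xi_i$. By (2),

$$\dot Z_0=\kappa Z_1,\qquad \dot Z_i=Z_{i+1}\quad(i\ge1). \tag{4}$$

The next proof applies the barrier-cost idea of [10], [11] to this linear system.

**Theorem 1 (Lossless synthesis).** A Riccati chain of any order has property (P1). For every task, each $\mathbb D(t)$ is convex in the coordinates $\bar\xi_n$.

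*Proof. Step 1: Constraints and local law.* Use the state $\xi=(\xi_1,\dots,\xi_{n+1})$. Choosing $\dot u$ is equivalent to choosing $\xi_{n+2}$. The constraints require positivity of the margins

$$\phi(\overline x_1)-\xi_1,\quad \xi_1-\phi(\underline x_1),\quad a_i+b_i\overline x_{i+1}-\xi_{i+1},\quad \xi_{i+1}-a_i-b_i\underline x_{i+1},$$

which we denote by $m_j(t,\xi)$. They are concave in $\xi$. For $i=n$, this uses $u_{\min}<0<u_{\max}$. All admissible $\xi$ lie in one compact subset of $I\times\mathbb R^n$.

Let $\xi_d$ correspond to the reference. The error $e=\xi-\xi_d$ satisfies

$$\dot e_i=e_{i+1}-\kappa\xi_{d,i}e_1-\kappa\xi_1e_i.$$

Choose a Hurwitz polynomial $s^{n+1}+\sum_{i=1}^{n+1}c_is^{i-1}$, and set

$$\xi_{n+2}=\xi_{d,n+2}-\sum_{i=1}^{n+1}c_i\ell^{\,n+2-i}e_i+\nu. \tag{5}$$

In the variables $e_i/\ell^i$, the system matrix is $\ell$ times a Hurwitz matrix plus a term bounded independently of $\ell\ge1$. For large $\ell$, there is therefore a positive definite quadratic form $\mathcal W(e)$ such that

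$$\dot{\mathcal W}\le-2\vartheta\mathcal W+C\nu^2 \tag{6}$$

along admissible trajectories. By Assumption 2, there are $\delta,m_*>0$ such that all margins are at least $m_*$ on the ellipsoid $\mathcal E=\{\mathcal W\le\delta\}$. This ellipsoid is invariant when $\nu=0$.

*Step 2: The value function.* Choose a smooth, convex, nonincreasing $\psi:(0,\infty)\to[0,\infty)$ that vanishes on $[m_*,\infty)$ and satisfies $\psi(m)\ge m^{-2}$ near zero. Then $B=\sum_j\psi(m_j)$ is convex in $\xi$. Fix $\lambda\ge\sup|\kappa\xi_1|$ over the constraint sets, normalize $Z_0(t)=1$, and define

$$V(t,\xi)=\inf_\nu\int_t^\infty e^{\lambda(s-t)}Z_0(s)\Big[\tfrac12\nu^2+B\Big]ds, \tag{7}$$

where the trajectory must keep all margins positive. The weight $e^{\lambda(s-t)}Z_0$ is at least one.

Suppose that the cost on $[t,T]$ is at most $M$. Then (6) gives $2\vartheta\int_t^T\mathcal W\le\mathcal W(t)+2CM$. The trajectory thus enters $\mathcal E$ if $T-t$ exceeds a constant $T_M$. From that time on, $\nu=0$ is admissible and costs nothing. Let $V_T$ be the value with horizon $T$ and free endpoint. It follows that

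$$V=V_T\quad\text{whenever }V_T<M\text{ and }T-t>T_M. \tag{8}$$

In particular, $V<\infty$ implies $(t,x,u)\in\mathcal D$. Conversely, let $(t,x,u)\in\mathcal D$ and take a recovering trajectory. Its output error tends to zero and has bounded $n$th derivative, so its state error tends to zero by the Landau–Kolmogorov inequality. For large $T$, approximate its input in $L^1(t,T)$ by a smooth input inside $\mathbb U$ that starts at $u$ and ends at $u_d(T)$. A close approximation is admissible and ends in $\mathcal E$. Hence $\{V<\infty\}=\mathcal D$.

*Step 3: Smoothness.* Fix a point of $\mathcal D$, a number $M>V$, and $T>t+T_M$. Put $\omega=Z_0\nu$. By (4) and (5), $Z=(Z_0,\dots,Z_{n+1})$ solves a linear time-varying system with input $\omega$. The constraints say that $Z(s)$ lies in an open convex cone. The admissible $\omega\in L^2(t,T)$ therefore form an open convex set, on which the cost is

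$$J(\omega)=\int_t^Te^{\lambda(s-t)}\Big[\frac{\omega^2}{2Z_0}+Z_0B\Big(s,\frac{Z_1}{Z_0},\dots,\frac{Z_{n+1}}{Z_0}\Big)\Big]ds.$$

Both terms are perspectives of convex functions, so $J$ is convex.

On a sublevel set of $J$, the function $Z_0$ is bounded above and away from zero, and $\omega$ is bounded in $L^2$. Moreover,

$$\Big|\frac{d}{ds}\ln m_j\Big|\le\tfrac12\big(\dot m_j^2+m_j^{-2}\big)\le C'(1+\nu^2+B),$$

so the margins have a common positive lower bound. Weak convergence of $\omega$ gives uniform convergence of $Z$. A weak limit of a minimizing sequence is thus admissible, and it is a minimizer by convexity.

The second variation of $J$ is at least

$$\int_t^T e^{\lambda(s-t)}\frac{(\delta\omega-\nu\,\delta Z_0)^2}{Z_0}\,ds.$$

The map $\delta\omega\mapsto\delta\omega-\nu\,\delta Z_0$ is the identity minus a Volterra operator with square-integrable kernel. It is invertible on $L^2$, so the second variation is coercive.

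After rescaling $[t,T]$ to $[0,1]$, the cost is jointly smooth in $(t,\xi,\omega)$. The implicit function theorem gives a smooth family of critical points for nearby $(t,\xi)$, and these are minimizers by convexity. By (8), $\mathcal D$ is open, $V$ is smooth on it, and the infimum in (7) is attained.

*Step 4: Closed loop.* By dynamic programming,

$$V_t+V_\xi\dot\xi+(\lambda+\kappa\xi_1)V+\tfrac12\nu^2+B\ge0$$

for every $\nu$, with equality almost everywhere along a minimizer. A minimizer therefore satisfies

$$\nu=-\partial V/\partial\xi_{n+1}. \tag{9}$$

Equations (5) and (9) define a smooth rate law on $\mathcal D$. By uniqueness of solutions, its trajectories are the minimizers. Each remains in $\mathcal D$, enters $\mathcal E$ in finite time, and has $\nu=0$ afterwards. Now (6) gives (P1).

Finally, take two such trajectories starting at time $t$, and a time at which both lie in $\mathcal E$. Convex combinations of their lifts are admissible and end over $\mathcal E$. Their initial states fill the segment between the two initial states, so $\mathbb D(t)$ is convex. ∎

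### B. Sets Realized by Moving Bounds

In this subsection, the plant (1) is arbitrary. A *step tube* on $[0,T]$, with $T\ge0$, is a finite list of conditions

$$x(t)\in Q_j\ \text{ for all }t\in J_j,\qquad u(t)\in U_j\ \text{ for almost all }t\in J_j.$$

Here the $J_j$ are compact intervals, possibly points, that cover $[0,T]$. The $Q_j$ are boxes, and the $U_j$ are compact intervals containing zero. The *kernel* of the tube is the set of initial states of its trajectories.

Since (1) is affine in $u$, a bounded sequence of trajectories has a subsequence converging to a trajectory, uniformly in $x$ and weak-\* in $u$. In particular, kernels are compact.

A compact set $A\subset\mathbb R^n$ is *realizable* if, for every neighborhood $O$ of $A$, some step tube has a kernel $K$ with

$$A\subset\operatorname{int}K\subset K\subset O.$$

A compact set $A\subset\mathbb R^k$, $k<n$, is realizable if $A\times Q$ is realizable for every box $Q\subset\mathbb R^{n-k}$.

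A *level-$k$ flow* $\Phi_t$ is the flow of the first $k$ equations of (1) with $x_{k+1}\equiv c$. Any constant $c$ is allowed if $k<n$, and only $c=0$ is allowed if $k=n$.

**Lemma 1 (Operations).** Boxes are realizable. If $A\subset\mathbb R^j$ is realizable, then so are the following sets.

1. The sets $A\cap Q$ and $A\times Q$, for boxes $Q$ of suitable dimension.
2. The set $\Phi_{-\tau}(\pi_kA)$, for $k\le j$, $\tau\ge0$, and any level-$k$ flow for which it is defined.
3. For $j=n$, the set of states steered to $A$ in time $\tau$ with $0\le u\le1$, provided the corresponding backward solutions from a neighborhood of $A$ stay in a bounded set.

*Proof.* For boxes and intersections, impose a slightly larger box at time zero. The statement on products follows from the definition.

For item 3, take a tube whose kernel $K$ is close to $A$. Prepend a stage of length $\tau$ with input interval $[0,1]$ and a state box containing all backward solutions from $K$. The new kernel contains a neighborhood of the desired set, because each input defines a local homeomorphism. It is close to that set by Gronwall's inequality. The input interval $\{0\}$ gives item 2 for $k=n$.

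For item 2 with $k<n$, replace $A$ by $A\times\{0\}\subset\mathbb R^n$. Fix a box $Q$ and a neighborhood $O$ of $\Phi_{-\tau}(\pi_kA)\times Q$. Choose a box $Q'$ with $Q\subset\operatorname{int}Q'$ and a kernel $K$ for $A$ such that $\Phi_{-\tau}(\pi_kK)\times Q'\subset \operatorname{int}O$. Let $K_0\subset\operatorname{int}K$ be a compact neighborhood of $A$.

Take $z\in K_0$ and $z'\in\{\Phi_{-\tau}(\pi_kz)\}\times Q'$. For fixed $\bar x_k$, the values $x_{k+1},\dots,x_n$ correspond diffeomorphically to the derivatives of $x_{k+1}$ of orders $0,\dots,n-k-1$. Using Taylor polynomials and cutoffs, choose a smooth function $x_{k+1}$ on $[0,\tau+2\delta]$ that:

- has the derivatives prescribed by $z'$ at the start and by $z$ at the end;
- equals $c$ on $[\delta,\tau+\delta]$;
- is bounded by a constant $M$ independent of $z,z',\delta$.

This function determines a trajectory from $z'$. As $\delta\to0$, its part $\bar x_k$ stays in a fixed box and its endpoint tends to $z$, uniformly in $z,z'$. For small $\delta$, the endpoint lies in $K$.

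Prepend a stage that imposes this fixed box on $\bar x_k$, the bound $|x_{k+1}|\le M$, the equality $x_{k+1}=c$ on $[\delta,\tau+\delta]$, and $(x_{k+1},\dots,x_n)(0)\in Q'$. Choose the remaining intervals, depending on $\delta$, wide enough for the trajectories just constructed.

The new kernel contains $\Phi_{-\tau}(\pi_kK_0)\times Q'$. The speed of $\bar x_k$ in the new stage is bounded independently of $\delta$. The new kernel therefore lies within $O(\delta)$ of $\Phi_{-\tau}(\pi_kK)\times Q'$, and hence in the given neighborhood for small $\delta$. ∎

**Lemma 2 (From tubes to tasks).** Let a step tube on $[0,T]$ have kernel $K\ne\emptyset$, and let $\epsilon>0$. There is a task with eventually constant data such that $K\subset\mathbb D(0)$ and every admissible state trajectory on $[0,T]$ is within $\epsilon$ of a trajectory of the tube.

*Proof.* Extend each trajectory of the tube by Hermite interpolation of its output on $[T,T+1]$, followed by $y\equiv0$. The extended state trajectories are uniformly bounded and uniformly Lipschitz. Their componentwise supremum and infimum are thus Lipschitz and eventually constant. Choose smooth, eventually constant state bounds at distances between $\delta$ and $2\delta$ outside them.

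The tube prescribes a piecewise constant input interval containing zero. Extend it beyond $T$ by an interval containing zero and all the extended inputs. Choose smooth, eventually constant input bounds that lie at least $\delta$ outside this interval, are bounded uniformly in $\delta$, and converge to its endpoints almost everywhere as $\delta\to0$.

For the reference, mollify one extended output, using a kernel that averages over future times. As the mollification scale tends to zero, $x_d\to x$ uniformly. Since $y^{(n)}$ is affine in $u$ with coefficients continuous in $x$, the difference between $u_d$ and the mollification of $u$ also tends to zero uniformly. Assumption 2 thus holds with margin $\delta/2$ at a small enough scale.

All extended trajectories are admissible and eventually equal the reference, so $K\subset\mathbb D(0)$. As $\delta\to0$, any sequence of admissible trajectories on $[0,T]$ has a subsequence converging to a trajectory of the tube. This proves the last assertion. ∎

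Consider the following condition.

**(C)** Every point of $\mathbb R^k$, $k\le n$, has a neighborhood all of whose realizable subsets are connected.

**Proposition 1 (Obstruction).** If (C) fails, then (P3) fails. Moreover, there are a task, a time $T$, and a path $\gamma:[0,1]\to\mathbb D(0)$ such that no family of admissible state trajectories on $[0,T]$ starting at $\gamma(s)$ is continuous in $s$. In particular, (P2) fails.

*Proof.* Taking products with a point, we may assume that (C) fails at some $z\in\mathbb R^n$. Choose $\tau>0$ and a ball around $z$ such that all backward solutions from the ball, with $|u|\le1$ and duration $\tau$, stay in one box $Q$.

For a subset $S$ of this ball and $0<\mu\le1$, let $R_\mu(S)$ be the set of states steered to $S$ in time $\tau$ with $\|u\|_\infty<\mu$. By polynomial correction, $R_\mu(S)$ is open. For the same reason, $\Phi_{-\tau}(z)\in R_{1/2}(\{a\})$ for all $a$ in a smaller ball, where $\Phi$ is the level-$n$ flow.

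The smaller ball contains a realizable set $A=A_1\cup A_2$, with $A_1,A_2$ compact, nonempty, and disjoint. Lemma 2 gives a task whose set $\mathbb D(0)$ contains $A$ and lies in any prescribed neighborhood of $A$. Hence (P3) fails.

Put $A_j'=\Phi_{-\tau}(A_j)$ and

$$\mu_*=\inf\{\mu:R_\mu(A_1)\cap R_\mu(A_2)\ne\emptyset\}\le\tfrac12.$$

Since $R_\mu(A_j)$ shrinks to $A'_j$ as $\mu\to0$, we have $\mu_*>0$. The open sets $R_{\mu_*}(A_j)$ are disjoint, because the input inequality is strict, and they contain the compact sets $A_j'$. Thus $A_1'$ has positive distance from $R_{\mu_*}(A_2)$, and likewise with the indices exchanged.

By Gronwall's inequality, we can choose $\mu>\mu_*$ close to $\mu_*$, neighborhoods $O_j$ of $A_j$, and $\epsilon>0$ such that:

- $\operatorname{dist}(O_1,O_2)>2\epsilon$;
- no input with $|u|\le\mu$ steers a point within $\epsilon$ of $A_j'$ into $O_{3-j}$ in time $\tau$.

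Take a tube for $A$ with kernel inside $O_1\cup O_2$. Prepend a stage of length $\tau$ with state box $Q$ and input interval $[-\mu,\mu]$. Apply Lemma 2 to the resulting tube with this $\epsilon$.

Since $\mu>\mu_*$, some state is steered to a point of $A_1$ by an input $u_1$ and to a point of $A_2$ by an input $u_2$, both bounded by $\mu$. Solve backward from these two points with inputs $\theta u_j$, $0\le\theta\le1$. This gives a path $\gamma$ from $A'_1$ to $A'_2$ in the new kernel, and hence in $\mathbb D(0)$.

For every admissible trajectory, $x(\tau)$ lies within $\epsilon$ of $O_1$ or of $O_2$. The first alternative is forced at $\gamma(0)$ and the second at $\gamma(1)$. A continuous family is therefore impossible. ∎

### C. Rigidity of the Plant

Throughout this subsection, $n\ge3$ and (C) holds. We use the classical description of a two-parameter family of plane curves by a second-order differential equation.

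Write $p=\dot y$ and $r=\ddot y$, so that $(y,p)$ and $(y,p,r)$ are coordinates on $\mathbb R^2$ and $\mathbb R^3$. Boxes still refer to the original coordinates. The level-3 flow with $c=0$ is an equation

$$\dddot y=F(y,p,r). \tag{10}$$

A *realizable curve* in $\mathbb R^k$, $k\ge2$, is a smooth graph over an open $y$-interval whose compact subarcs are realizable. By Lemma 1, its planar projection $p=X(y)$ is a realizable curve. Its images under short backward flows are also, locally, realizable curves. Primes denote $y$-derivatives, and $q=X'$ is the *slope*.

Fix a level-$k$ flow. A tangent vector $d$ at $z$ determines a variation $v(t)$ of the output. Call $(z,d)$ *pinned* if $v(0)\ne0$ and $v$ has simple zeros $0<t_1<\dots<t_{k-1}$ such that the differentials of $y(t_1),\dots,y(t_{k-1})$ at $z$ are independent. This is an open condition on $(z,d)$.

For a pinned pair, the common level set of these $k-1$ functions is, near $z$, a realizable curve tangent to $d$. To see this, start from a small box around $\Phi_{t_{k-1}}(z)$, alternately fix $x_1$ and flow backward, and finally intersect with small boxes near $z$.

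Pinned pairs exist at every $z$. Fix distinct $\theta_j>0$ and take $t_j=h\theta_j$. In the time $s=t/h$, the variational equation tends to $d^kv/ds^k=0$ as $h\to0$. Hence, with derivatives in $s$,

$$v(hs)=h^{k-1}\big(\Pi(s)+O(h)\big),\qquad \Pi(s)=\prod_{j=1}^{k-1}(s-\theta_j). \tag{11}$$

The slope $q=\dot v(0)/v(0)$ is continuous in $h$ and tends to $-\infty$, locally uniformly in $z$.

Call a triple $\sigma=(y,p,q)$ *steep* if $q<q_*(y,p)$. The continuous negative function $q_*$ is chosen low enough that every steep triple comes from a pinned pair of (10), and that the first paragraph of the next proof applies. Both requirements hold below locally uniform thresholds, so such a function exists. A curve is steep if all its triples $(y,X,X')$ are.

**Lemma 3 (Test curves).** There is a smooth family of local graphs $p=H(y;\sigma)$, indexed by steep triples, such that $H(\cdot;\sigma)$ has the position and slope specified by $\sigma$ and the following statements hold.

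1. For each steep $\sigma_0=(y_0,p_0,q_0)$, there is a neighborhood $N$ of $(y_0,p_0)$ such that, for all $\sigma$ near $\sigma_0$, the graph of $H(\cdot;\sigma)$ meets every realizable subset of $N$ in a connected set.
2. Put $\Lambda(y,p,q)=H''(y;y,p,q)$. Every steep realizable curve satisfies

$$X''=\Lambda(y,X,X'). \tag{12}$$

*Proof.* Given $\sigma$, take the solution of (10) through $z=(y,p,0)$ and the variation with initial data $(v,\dot v,\ddot v)=(1,q,-q^2)$. Put $h=1/|q|$. As $q\to-\infty$,

$$v(hs)\to1-s-\tfrac12s^2,\qquad hg_1\,\delta x_2(hs)\to-1-s,$$

with derivatives, where $\delta x_2$ is the variation of $x_2$. Thus $v$ has a simple zero $t_1$ with $t_1/h$ near $-1-\sqrt3$, and $\delta x_2$ has a simple zero $t_2$ with $t_2/h$ near $-1$. Both depend smoothly on $\sigma$. The differentials of $x_1(t_1)$ and $x_2(t_2)$ are independent, since their rescaled limits are independent on quadratic polynomials.

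The common level set of $x_1(t_1)$ and $x_2(t_2)$ through $z$ is locally a graph over $y$ with tangent $(1,q,-q^2)$. Let $H(\cdot;\sigma)$ be its planar projection.

For item 1, let $L$ be a short compact interval centered at the $x_3$-coordinate of $(y_0,p_0,0)$. Choose $N$ so small that the level curves over $N$, for $\sigma$ near $\sigma_0$, have $x_3\in L$. Given a realizable $A\subset N$, start with $A\times L$. Flow back to $t_2$ and fix $x_2$ at its value on the level curve. Then flow back to $t_1$ and fix $x_1$ in the same way.

The resulting set is realizable and homeomorphic to the intersection of $A$ with the graph. If $L$, $N$, and $\sigma-\sigma_0$ are small enough, it lies in one fixed neighborhood supplied by (C). It is therefore connected.

For item 2, suppose that (12) fails at $y_0$, and put $p_0=X(y_0)$ and $q_0=X'(y_0)$. For $q$ near $q_0$, the function $X-H(\cdot;y_0,p_0,q)$ vanishes at $y_0$, and its second derivative is bounded away from zero on a fixed small interval. For $q\ne q_0$ close enough, it has exactly two zeros there. This contradicts item 1. ∎

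**Lemma 4 (Straightening).** There are $\phi$ and $\kappa$ such that $\xi_2$ is an affine function of $\xi_1$ on every steep realizable curve.

*Proof. Step 1: $F$ is affine in $r$.* Fix $z=(y,p,r)$ and take the pinned curve of (10) with times $h$ and $\theta h$, where $\theta>1$. Parametrize it affinely in $y$, with first variation $v$ normalized as in (11). The second variation $S$ vanishes at $0$, $h$, and $\theta h$. It solves the variational equation with forcing

$$D^2F\big[(v,\dot v,\ddot v),(v,\dot v,\ddot v)\big]=4F_{rr}(z)+O(h).$$

Rescaling time gives $S(hs)=h^3\big(\tfrac23F_{rr}(z)\,s\,\Pi(s)+O(h)\big)$. Since $X''=\dot S(0)/v(0)^2$, equation (12) yields

$$\frac{\Lambda(y,p,q)}{q^2}=\frac{\dot S(0)}{\dot v(0)^2}\longrightarrow\frac{2\theta}{3(1+\theta)^2}F_{rr}(z).$$

For each fixed $\theta$, the slope takes all sufficiently negative values as $h\to0$. The limit must therefore be independent of $\theta$, which forces $F_{rr}(z)=0$. Write $F=F_0(y,p)+F_1(y,p)r$.

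*Step 2: $\Lambda$ is affine in $(p,q)$.* Move a steep pinned curve by (10) for small $t\le0$. Let $p=X(y,t)$ be its projection, and put $W=X_t$. Time differentiation along solutions is $\partial_t+X\partial_y$. Hence $r=W+XX'$, and (10) becomes

$$X_{tt}=-2XW'+\Gamma W+\Gamma_0, \tag{13}$$

where $\Gamma=F_1-X'$ and $\Gamma_0=F_0+F_1XX'-X(XX')'$.

Let $\mathcal L=\partial_y^2-\Lambda_q\partial_y-\Lambda_p$. Differentiating (12) once and twice in $t$ gives

$$\mathcal LW=0,\qquad \mathcal LX_{tt}=\Lambda_{pp}W^2+2\Lambda_{pq}WW'+\Lambda_{qq}(W')^2. \tag{14}$$

Insert (13), and eliminate higher $y$-derivatives using (12) and $\mathcal LW=0$. Then $\mathcal LX_{tt}$ is an affine function of $(W,W')$ whose coefficients depend only on $(y,X,X')$.

For a fixed steep triple, pinned pairs attain an open set of values of $(r,r')$, and hence of $(W,W')$. The quadratic form in (14) must therefore vanish. The steep set has connected slices for fixed $y$, so

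$$\Lambda=\alpha(y)q+\beta(y)p+\chi(y)$$

with coefficients smooth on $\mathbb R$.

*Step 3: Change of output.* Solve $\phi''=-\alpha\phi'$ on $\mathbb R$ with $\phi'>0$. For $\tilde y=\phi(y)$ and $\tilde X=\phi'X$,

$$\frac{d\tilde X}{d\tilde y}=X'-\alpha X,\qquad \frac{d^2\tilde X}{d\tilde y^2}=\frac{(\beta-\alpha')X+\chi}{\phi'}.$$

The transformed $F$ is still affine in $r$. From now on, write $y$ for $\phi(x_1)$ and rename the coefficients. Then (12) reads $X''=\beta X+\chi$, and (14) reads $W''=\beta W$ and $\mathcal LX_{tt}=0$. Direct differentiation gives

$$\mathcal L(-2XW'+\Gamma W)=2(\Gamma'-X'')W'+(\Gamma''-4\beta X'-2\beta'X)W.$$

As in Step 2, both coefficients vanish at every steep triple. Differentiating $\Gamma'=X''$ gives $\Gamma''=\beta X'+\beta'X+\chi'$. Comparison with the second coefficient yields

$$\chi'=3\beta X'+\beta'X.$$

For fixed $y$, this holds on an open set of $(X,X')$. Hence $\beta=0$ and $\chi$ is a constant, which we write as $-2\kappa$. Thus $\xi_2=X+\kappa y^2$ is affine in $\xi_1=y$. ∎

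We now use these $\phi$ and $\kappa$ in (2).

**Lemma 5 (Affine coefficients).** The functions $a_1,\dots,a_n,b_1,\dots,b_{n-1}$ are affine. The test curves of Lemma 3 are straight in $(\xi_1,\xi_2)$.

*Proof.* Move a steep realizable curve in $\mathbb R^k$, $k\ge2$, by a level-$k$ flow for small $t\le0$. Lemma 4 gives

$$\dot y=A_2(t)+B_2(t)y-\kappa y^2$$

on the moving curve. If $\xi_i=A_i(t)+B_i(t)y$ there, then

$$\xi_{i+1}=\dot A_i+\dot B_iy+B_i(A_2+B_2y-\kappa y^2)+\kappa y(A_i+B_iy).$$

The quadratic terms cancel. By induction, the curve is straight in $\bar\xi_k$, and $\xi_{k+1}=a_k+cb_k$ is affine along it.

At every point, the steep pinned directions form a nonempty open set. The Hessian of $a_k+cb_k$ therefore vanishes. Since $c$ is arbitrary for $k<n$ and zero for $k=n$, the functions $a_2,\dots,a_n$ and $b_2,\dots,b_{n-1}$ are affine.

Since $a_3$ is affine, (10) lifts by (4) to a linear flow on $(Z_0,\dots,Z_3)$. Its flow thus preserves lines and planes in $\bar\xi_3$.

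To treat $k=1$, take any $z\in\mathbb R^3$, with $x_2=c$ say. Let $C$ be the curve through $z$ obtained by fixing $x_2(0)$ and $y(-h)$ along (10). For small $h$, its rescaled variation is close to $1-s^2$. Thus $C$ is locally a graph over $y$, and its variation has a simple zero at $-h$.

By Lemma 1, $\Phi_{-h-\delta}(C)$ is locally a realizable curve for small $\delta>0$. Its slope at the image of $z$ is $-1/\delta+O(1)$, so it is steep there and hence straight. It follows that $C$ is straight near $z$. Its planar projection is $\xi_2=a_1(\xi_1)+cb_1(\xi_1)$. Since $z$ was arbitrary, $a_1$ and $b_1$ are affine.

The level sets of $x_1$ and $x_2$ are now planes in $\bar\xi_3$. Each test curve is the projection of the intersection of two such planes transported by (10), and is therefore straight. ∎

**Lemma 6 (Concave gain).** The function $b_n$ is concave.

*Proof.* Work in the coordinates $\bar\xi_n$. We first show that

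$$D^2b_n(z)[d,d]\le0 \tag{15}$$

for every steep pinned pair $(z,d)$ at level $n$.

Suppose that (15) fails. Take a short subarc $A$ of the corresponding realizable curve through $z$. It is a segment by the proof of Lemma 5. For small $\tau>0$, let $Z^0,Z^1$ be the lifts on $[-\tau,0]$ of the solutions with $u\equiv1$ that end at the endpoints of $A$. Here lifts have components $Z_0,\dots,Z_n$ and are normalized by $Z_0(0)=1$. If $A$ and $\tau$ are small, the chords joining these two solutions stay near $z$ and have directions near $d$. Hence $b_n$ is strictly convex on each chord.

Put $\hat b(Z)=Z_0b_n(Z_1/Z_0,\dots,Z_n/Z_0)$ and $Z^\lambda=(1-\lambda)Z^0+\lambda Z^1$. Let $Z$ lift any solution that ends in $A$ and has $0\le u\le1$. Then $Z(0)=Z^\lambda(0)$ for some $\lambda\in[0,1]$. Since $a_n$ is affine, $E=Z^\lambda-Z$ satisfies

$$\dot E_0=\kappa E_1,\quad \dot E_i=E_{i+1}\ (1\le i<n),\quad \dot E_n=\rho+O(\|E\|),\quad E(0)=0,$$

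where

$$\rho=(1-\lambda)\hat b(Z^0)+\lambda\hat b(Z^1)-\hat b(Z^\lambda)+(1-u)\hat b(Z)\ge0.$$

By strict convexity, $\rho=0$ almost everywhere exactly when $\lambda\in\{0,1\}$ and $u=1$ almost everywhere.

Let $R(s)=\int_{-s}^0\rho\,dt$ and $\tilde E_i(s)=(-1)^{n-i+1}E_i(-s)$. Gronwall's inequality gives $\|E(-s)\|\le CR(s)$. Hence $\tilde E_n(s)=R(s)(1+O(s))\ge R(s)/2$ for small $\tau$. The function $\tilde E_2$ is the $(n-2)$-fold integral of $\tilde E_n$. It is nonnegative and nondecreasing, and $\tilde E_2(\tau)>0$ unless $\rho=0$ almost everywhere. Further integration gives

$$|E_0(-\tau)|+|E_1(-\tau)|\le C\tau\tilde E_2(\tau). \tag{16}$$

Choose $\Theta(Z)=Z_2-\mu_1Z_1-\mu_0Z_0$ to vanish at $Z^0(-\tau)$ and $Z^1(-\tau)$. Its coefficients stay bounded as $A$ and $\tau$ shrink, because $d_1\ne0$. By (16), for small $\tau$, the value $\Theta(Z(-\tau))=-\Theta(E(-\tau))$ vanishes only when $\rho=0$ almost everywhere.

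Consider the states steered to $A$ in time $\tau$ with $0\le u\le1$. Their planar projection is realizable by Lemma 1, and we have shown that it meets the line $\Theta=0$ in exactly two points. By Lemma 5, this line is locally a test curve, with parameter close to the steep triple of $(z,d)$. This contradicts item 1 of Lemma 3 and proves (15).

Now use the pinned directions (11). The change from output derivatives to $\bar\xi_n$ has a unit lower triangular Jacobian, so

$$d_i=h^{n-i}\big(\Pi^{(i-1)}(0)+O(h)\big).$$

Each $\Pi^{(i-1)}(0)$ is nonzero, because all roots of $\Pi$ are positive.

Suppose that $b_n$ depends only on $\bar\xi_j$, as is true for $j=n$. Dividing (15) by $h^{2(n-j)}$ and letting $h\to0$ gives $\partial^2b_n/\partial\xi_j^2\le0$ everywhere. If $j\ge2$, then $b_n$ is positive and concave on full lines in the $\xi_j$ direction, and so is independent of $\xi_j$. Descending to $j=1$ shows that $b_n$ is a concave function of $\xi_1$. ∎

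### D. The Classification and Its Consequences

**Theorem 2 (Classification).** Consider the single-input plant (1) under Assumption 1, with $n\ge3$. Each of (P1), (P2), and (P3) holds if and only if the plant is a Riccati chain.

If the plant is not a Riccati chain, there are a task, a finite horizon, and a path of recoverable initial states along which admissible state trajectories cannot be selected continuously.

*Proof.* A Riccati chain has (P1) and (P3) by Theorem 1. Property (P1) implies (P2), by taking $u(0)=0$ and using continuous dependence on initial conditions.

If the plant is not a Riccati chain, then (C) fails by Lemmas 4–6. Proposition 1 gives the stated path and shows that (P2) and (P3) fail. Hence (P1) fails as well. ∎

**Remark 1 (A test).** No search over $\phi$ and $\kappa$ is needed. Expanding (2) gives

$$\xi_4=\dddot\xi_1+4\kappa\xi_1\ddot\xi_1+3\kappa\dot\xi_1^2+6\kappa^2\xi_1^2\dot\xi_1+\kappa^3\xi_1^4.$$

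For a Riccati chain, equation (10) is $\xi_4=a_3$ with $a_3$ affine. Written for the output $x_1$, it therefore satisfies $F_{pr}=-3\phi''/\phi'$. Written for the output $\phi(x_1)$, it satisfies $F_{pp}=-6\kappa$. These identities fix the candidate up to an affine change of $\phi$, which preserves Definition 1 after rescaling $\kappa$. It remains to compute (3) and inspect the coefficients.

**Remark 2 (Scope).** The obstructing tasks are smooth and eventually constant, so they meet the boundary-rate condition of [1] for a sufficiently fast APIR. Their bounds may be narrow and may move quickly. Theorem 2 does not say that any particular task is obstructed, and it does not exclude discontinuous or hybrid control.

**Corollary 1 (Canonical form).** Let $n\ge3$, $\dot x_i=x_{i+1}$ for $i<n$, and $\dot x_n=f(x)+g(x)u$, under Assumption 1. Then (P1)–(P3) hold if and only if $f$ is affine and $g$ is constant.

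*Proof.* Sufficiency follows with $\phi(x_1)=x_1$ and $\kappa=0$. Conversely, suppose that the plant is a Riccati chain. Since $a_1=\kappa\xi_1^2$, we have $\kappa=0$. Then $a_2=(b_1'/b_1)\xi_2^2$, so $b_1=\phi'$ is constant. Thus $\bar\xi_n$ is an affine function of $x$, and $f=a_n/b_1$ is affine. The gain $g=b_n/b_1$ is positive and concave on $\mathbb R^n$, and hence constant. ∎

**Corollary 2 (Block plants).** Consider the smooth block plant $\dot x_i=f_i(\bar x_i)+G_i(\bar x_i)x_{i+1}$ of [1], with $x_i\in\mathbb R^m$, invertible $G_i$, $n\ge3$, and tasks defined componentwise. Suppose that the $(1,1)$ entry of each $(G_1\cdots G_i)^{-1}$ vanishes nowhere, as holds when all $G_i$ are lower triangular. Holding $y_2,\dots,y_m$ constant then leaves, up to signs, a plant (1) in the first components. If this plant is not a Riccati chain for some choice of the constants, then (P2) fails for the block plant.

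*Proof.* The derivative $y^{(i)}$ equals $G_1\cdots G_ix_{i+1}$ plus a function of $\bar x_i$. With the other outputs frozen, the first component of $x_{i+1}$ is therefore affine in $y_1^{(i)}$ with nonzero coefficient. Hence the first components obey (1) and determine the other components smoothly.

Take the final step tube in the proof of Proposition 1 for this scalar plant. Add the equalities that freeze $y_2,\dots,y_m$, and sufficiently wide intervals for the remaining components. This gives a block tube whose trajectories correspond exactly to those of the scalar tube. The proof of Lemma 2 applies componentwise, and the last paragraph of the proof of Proposition 1 applies to the first components. ∎

## IV. Examples

**Nonlinear lossless plants.** The plant $\dot x_i=x_{i+1}-x_1x_i$, $1\le i\le n$, is a Riccati chain with $\phi(x_1)=x_1$ and $\kappa=1$. The plant

$$\dot x_1=x_2,\qquad \dot x_i=x_{i+1}-x_2x_i\quad(2\le i\le n)$$

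is one with $\phi(x_1)=e^{x_1}$ and $\kappa=0$, since $\xi_i=\xi_1x_i$ for $i\ge2$. In contrast, Corollary 1 shows that $\dddot y=\epsilon\sin y+u$ fails (P2) for every $\epsilon\ne0$.

**The pendulum.** Proposition 1 holds at every order. Consider $\dot x_1=x_2$, $\dot x_2=-\sin x_1+u$. The half-period of an unforced oscillation increases strictly from $\pi$ with its amplitude. For $\tau$ slightly above $\pi$, the realizable set

$$\Phi_{-\tau}\big(\{0\}\times[-1,1]\big)\cap\{x_1=0\}$$

therefore has three points, corresponding to rest and to two swings of half-period $\tau$. They approach the origin as $\tau\downarrow\pi$. Thus (C), (P2), and (P3) fail for the pendulum.

**The order threshold.** At order two, connectedness does not force the normal form.

**Proposition 2.** For every smooth $f$, the plant $\dot x_1=f(x_1)+x_2$, $\dot x_2=u$ has property (P3). It is not a Riccati chain if $f$ is not real analytic.

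*Proof.* If the plant is a Riccati chain, then $b_1=\phi'$ is affine in $\phi$, so $\phi$ is analytic. Hence $f=(a_1(\phi)-\kappa\phi^2)/\phi'$ is analytic.

To prove (P3), fix a task and two recovering trajectories $x^0,x^1$. Cut off $f$ outside the range of the bounds, so that all solutions below exist. By polynomial correction, a neighborhood of $x_d(T)$ of radius independent of $T$ lies in $\mathbb D(T)$. Choose $T$ so large that the box spanned by $x^0(T),x^1(T)$ lies in its interior. By approximation, we may take both inputs polynomial on $[0,T]$. This interval then splits into finitely many pieces on which $x_2^1-x_2^0$ does not change sign, with a zero at each junction.

Consider a piece on which, say, $x_2^0\le x_2^1$. Apply $x_2=(1-\theta)x_2^0+\theta x_2^1$ with constant $\theta\in[0,1]$, starting from any $x_1$ between $x_1^0$ and $x_1^1$. Since $x_1$ is monotone in $\theta$, the values of $\theta$ that keep it between the two form a closed interval.

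We show that this interval is nonempty. By comparison, each of the inequalities $x_1^0\le x_1$ and $x_1\le x_1^1$ persists once it holds, as does its strict version. If $x_1^0\le x_1^1$ initially, every $\theta$ therefore works. Otherwise, let $t_*$ be the first time at which they meet, or the end of the piece if they do not. The choice $\theta=0$ gives $x_1(t_*)\le x_1^0(t_*)$, and $\theta=1$ gives $x_1(t_*)\ge x_1^1(t_*)$. Some $\theta$ thus puts $x_1(t_*)$ between them. Persistence shows that $x_1$ is between them before and after $t_*$.

The value of $\theta$ may change at junctions without a jump in $x_2$. Hence every pair $(x_1(0),\theta)$ that works on the first piece gives a recoverable state. These pairs form a compact set with nonempty interval fibers over an interval, and such a set is connected. Its image in $\mathbb D(0)$ contains $x^0(0)$ and $x^1(0)$. ∎

## V. Conclusions

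For smooth single-input strict-feedback plants of order at least three, continuous control covers the recoverable set of every task exactly when the plant is a Riccati chain. In that case, a smooth APC law achieves exponential tracking on the whole set. For every other plant in this class, some task forces either a restriction of the initial states, such as the compatibility test of [1], or a discontinuous choice of trajectory. We have not classified second-order plants or general block plants.

## References

[1] S. Kumar, L. Gopikannan, S. R. Kumar, and A. Sinha, "Admissibility-preserving control for block strict-feedback systems under time-varying asymmetric actuator and state constraints," arXiv preprint, Nov. 2026.

[2] arXiv:2608.15375, 2026 (the original APC framework, as cited in [1]).

[3] K. P. Tee, S. S. Ge, and E. H. Tay, "Barrier Lyapunov functions for the control of output-constrained nonlinear systems," *Automatica*, vol. 45, 2009.

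[4] Y.-J. Liu and S. Tong, "Barrier Lyapunov functions-based adaptive control for a class of nonlinear pure-feedback systems with full state constraints," *Automatica*, vol. 64, 2016.

[5] K. Zhao and Y. Song, "Removing the feasibility conditions imposed on tracking control designs for state-constrained strict-feedback systems," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[6] C. P. Bechlioulis and G. A. Rovithakis, "Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[7] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[8] J. Yoon, H. Hussain, and A. M. Annaswamy, "Feasibility of simultaneous input-output constraints for tracking in a class of LTI systems: Part I," arXiv:2610.02151, 2026.

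[9] M. Schulze Darup and M. Mönnigmann, "On general relations between null-controllable and controlled invariant sets for linear constrained systems," in *Proc. IEEE Conf. Decision and Control*, 2014.

[10] A. G. Wills and W. P. Heath, "Barrier function based model predictive control," *Automatica*, vol. 40, 2004.

[11] J. Hauser and A. Saccon, "A barrier function method for the optimization of trajectory functionals with constraints," in *Proc. IEEE Conf. Decision and Control*, 2006.

[12] G. Reißig, "Convexity of reachable sets of nonlinear ordinary differential equations," *Autom. Remote Control*, vol. 68, 2007.

[13] E. D. Sontag, "Stability and stabilization: Discontinuities and the effect of disturbances," arXiv:math/9902026, 1999.

[14] F. S. Priuli, "State constrained patchy feedback stabilization," arXiv:1206.5572, 2012.

[15] M. D. Kvalheim and D. E. Koditschek, "Necessary conditions for feedback stabilization and safety," arXiv:2106.00215, 2021.

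[16] M. de Sa and A. D. Ames, "Topological obstructions to the existence of control barrier functions," arXiv:2603.18422, 2026.

[17] J. F. Cariñena, P. Guha, and M. F. Rañada, "Geometrical and dynamical aspects of nonlinear higher-order Riccati systems," arXiv:1507.00512, 2015.

[18] J. de Lucas and A. M. Grundland, "A Lie systems approach to the Riccati hierarchy and partial differential equations," arXiv:1612.00256, 2016.
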